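# Causal identification of infectious disease intervention effects when infection times are not observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Kenah and Crawford identified the average potential infection outcome of a cluster member under fixed treatments and a fixed infection history of the other members. Their theorem requires exact infection times. We identify the same outcome from infection status recorded at a few randomly timed visits, and we determine exactly how many visits are needed. If the history contains $k$ infections, the number is $\min\{k+2,n\}$ in the unrestricted model for clusters of size $n$. It is $\min\{k+2,r+1\}$ if at most $r$ sources of infection interact. Fewer visits do not suffice, even when scheduled adaptively. We then consider the pairwise transmission model, with a separate unknown hazard function for every source, recipient and combination of their treatments. For a generic protective vaccine, a single visit identifies every exposure-controlled outcome in clusters of three or more. In partnerships, a single visit identifies none of them.

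## 1 Introduction

The moment at which a person becomes infected is almost never seen. Vaccine trials and household surveys usually record whether each participant has been infected by the date of a visit. If two members of a household test positive, the record does not show who was infected first, or for how long one exposed the other. Causal effects that hold exposure constant seem to depend on exactly this information.

Cai, Loh and Crawford [4] defined such effects for partnerships. Cai, Kenah and Crawford [3], henceforth CKC, extended them to clusters of any size. Their main theorem identifies the exposure-controlled average potential outcome, from which their contagion, susceptibility and infectiousness effects are built. It takes exact infection times as data, and they list this as the first limitation of their approach. Their Corollary 2 needs only binary outcomes, but it concerns the outcome averaged over natural exposure, which does not separate contagion from infectiousness. Ryalen, Stensrud and Røysland [12] have since established g-formulas for general marked point processes, again with event times observed.

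Work on coarser data has restricted either the model or the target. Longini and Koopman [11] estimate household and community transmission parameters from final outcomes. Gomon and Putter [5] estimate intensities nonparametrically from interval-censored data under a Markov assumption, which excludes dependence on the time since a source was infected. Jewell, Malani and Vittinghoff [8] recover a transmission time distribution from current status data when the distribution of the source's infection time is known. Jewell, van der Laan and Lei [9] show that one common inspection of two event times identifies only the two marginal distribution functions and the diagonal of the joint one. Gotovos et al. [6] show that additional components can resolve ambiguities in cross-sectional data from a parametric Markov chain.

In this paper we remove the need for infection times from the theorem of CKC. Theorems 1 and 2 give the following counts for a history with $k$ infections.

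| Hazard model | Visits necessary and sufficient |
|---|---|
| Unrestricted | $\min\{k+2,n\}$ |
| Interactions among at most $r$ sources | $\min\{k+2,r+1\}$ |
| Pairwise, $n=2$ | $2$ |
| Pairwise, $n\ge3$, generic protective vaccine | $1$ |

The bound $k+2$ is elementary. The other upper bounds rest on two ideas. First, an epidemic with interactions of order $r$ is determined by the joint laws of the infection paths of its groups of $r+1$ members. This parallels the theorem of Bacry and Muzy [2] that first- and second-order statistics determine a stationary Hawkes process. Their linear equations do not close when individuals leave the risk set, so we use a likelihood ratio argument. Second, the treatments of members who *escape* infection carry information about when the others were infected. Varying the treatments of two such members lets us solve a deconvolution problem in which both factors are unknown.

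## 2 Setting and notation

Clusters are independent, have $n\ge2$ members, and are followed over $[0,\tau]$. Member $i$ has binary treatment $X_i$, infection time $T_i>0$ and status $Y_i(t)=1\{T_i\le t\}$. We write $\mathbf X$ and $\mathbf Y(t)$ for the corresponding vectors. Everything is conditional on the measured covariates $\mathbf L$, which we suppress. Let $P_x$ denote probability given $\mathbf X=x$.

A history $h=(t_j)_{j\ne i}$ assigns infection times in $(0,\infty]$ to the members other than $i$, with the finite times distinct. Let $Y_i(t;x,h)$ be the potential status of $i$ when the treatments are set to $x$ and this history is imposed. The target is
$$\mu_i(t;x,h)=\mathbb E[Y_i(t;x,h)],\qquad 0<t\le\tau .$$
Let $\lambda_i(s\mid x,h)$ be the observational infection hazard of $i$ at time $s$. It conditions on $\mathbf X=x$, on $i$ being uninfected, and on the part of $h$ before $s$.

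A study with $m\ge1$ visits records $\mathbf X$, visit times $c_1\le\dots\le c_m$, and the statuses $\mathbf Y(c_1),\dots,\mathbf Y(c_m)$. Within a class of models, a quantity is *identified at* a model if all models in the class with the same law of these data give it the same value. It is *identified in the class* if it is identified at every member.

## 3 Identification of average potential infection outcomes from visits

### 3.1 Assumptions

**Assumption 1 (Causal model).** Assumptions 1–6 of CKC hold. These are the exclusion of future infection times, independence of latent times, exposure exchangeability, treatment exchangeability, consistency and positivity.

As in the proofs of CKC, independence is read jointly, and positivity of histories refers to densities. We use Assumption 1 only through two consequences. Every allocation $x$ has positive probability, and
$$\mu_i(t;x,h)=1-\exp\Big\{-\int_0^t\lambda_i(s\mid x,h)\,ds\Big\}.\tag{1}$$
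Equation (1) is Theorem 1 of CKC: their sum telescopes once their Lemma 1 is substituted.

Conversely, take positive hazards in which $\lambda_i$ depends on $x$ only through $x_i$ and the treatments of those already infected. Generate each latent waiting time of CKC by inverting its cumulative hazard at its own independent unit exponential variable, and assign treatments independently. This gives a causal model that satisfies Assumption 1 and has the given hazards. To disprove identification, it therefore suffices to construct two such families of hazards.

**Assumption 2 (Regular hazards).** Infections are never simultaneous. For each ordered list of infected members, $\lambda_i$ is continuous in their infection times and in $s$, and lies between two positive constants on $[0,\tau]$.

Continuity gives the right side of (1) a meaning at an individual history. The two-sided bound is a regularity condition that CKC do not state.

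**Assumption 3 (Noninformative visits).** Given $\mathbf X$, the visit times are independent of the infection times, and their support is $\{0\le c_1\le\dots\le c_m\le\tau\}$.

Thus the schedule varies between clusters, although each cluster is seen only $m$ times.

**Definition 1 (Order of interaction).** The hazards have *order at most $r$* if
$$\lambda_i(s\mid x,h)=\sum_{B\not\ni i,\ |B|\le r}\lambda_{B,i}\big(s,x,h_B(s)\big),$$
where $h_B(s)$ is the history before $s$ of the members of $B$, and the components are bounded and measurable.

Order $n-1$ imposes no restriction. Order one allows the contribution of each source to depend arbitrarily on its infection time and on calendar time.

### 3.2 Identification of exposure-controlled outcomes

**Lemma 1 (Information in $m$ visits).** Under Assumptions 1–3, the data determine the law of $(\mathbf Y(c_1),\dots,\mathbf Y(c_m))$ under $P_x$ for every $x$ and all $c_1,\dots,c_m\in[0,\tau]$.

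Let $A$ be the set infected before $s$ in the history $h$. For $u\in(0,s)^A$ and $\delta\ge0$, put
$$\Pi(u,s,\delta)=P_x\big(T_j\le u_j\text{ for }j\in A,\ \ T_i>s+\delta,\ \ T_l>s\text{ for all other }l\big).$$

**Theorem 1 (Exact number of visits).** Let $0\le r\le n-1$, and let $h$ contain exactly $k$ infections before $t$. In the class of models of order at most $r$ satisfying Assumptions 1–3, $\mu_i(t;x,h)$ is identified if and only if
$$m\ge\min\{k+2,\ r+1\}.$$
More precisely:

(a) If $m\ge k+2$, then $\mu_i(t;x,h)$ is given by (1) with
$$\lambda_i(s\mid x,h)=-\frac{\partial_u\partial_\delta\Pi}{\partial_u\Pi}\bigg|_{u=(t_j)_{j\in A},\ \delta=0+},\tag{2}$$
where $\partial_u$ is the mixed derivative in all coordinates of $u$.

(b) If $m\ge r+1$, all hazards on $[0,\tau]$ are identified. They are determined by the joint laws of the infection paths of groups of $r+1$ members.

(c) If $m<\min\{k+2,r+1\}$, two models in the class have different values of $\mu_i(t;x,h)$ but the same law of the data under every $m$-visit design. This includes designs that choose each visit time from earlier results.

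Taking $r=n-1$ gives the conclusion of the main theorem of CKC, under their causal assumptions and with no structural restriction on the hazards, from $\min\{k+2,n\}$ visits. The case $n=2$, $m=1$ of (c) reflects the result of [9].

In (b), the requirement does not grow with the size of the cluster. It is enough to choose $r+1$ members in random order and test one of them at each visit.

### 3.3 Identification of exposure-marginalized outcomes

Theorem 2 and Proposition 1 of CKC express the exposure-marginalized outcomes as
$$\int\mu_i(t;x,h)\,dG^*_{(i)}(h\mid x').$$
Here $G^*_{(i)}(\cdot\mid x')$ is the law of the epidemic among the other members, generated by their hazards under $x'$ with $i$ held uninfected. When $x'$ and $x$ differ on those members, the formula also requires cross-world independence, which is Assumption 7 of CKC. The integral depends only on the hazards on $[0,t]$, so Theorem 1(b) has the following consequence.

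**Corollary 1 (Marginalized effects).** Under Assumptions 1–3 and cross-world independence, $r+1$ visits identify the exposure-marginalized contagion, susceptibility and infectiousness effects of CKC in models of order at most $r$.

## 4 Identification from a single visit using pairwise hazard models

### 4.1 Hazards and assumptions

We now take the pairwise model of Kenah [10], in the general form given by Assumption 9 of CKC.

**Assumption 4 (Pairwise hazards).** For continuously differentiable functions $\alpha_i^a>0$ and $\gamma_{ji}^{ab}\ge0$ on $[0,\tau]$, where $a,b\in\{0,1\}$,
$$\lambda_i(s\mid x,h)=\alpha_i^{x_i}(s)+\sum_{j:\,t_j<s}\gamma_{ji}^{x_jx_i}(s-t_j).$$

There are $2n+4n(n-1)$ unknown functions, with no proportionality or symmetry between them. Assumption 4 implies Assumption 2 and order one, so two visits always suffice. Define
$$S_i^a(t)=e^{-\int_0^t\alpha_i^a},\qquad f_i^a=\alpha_i^aS_i^a,\qquad K_{ji}^{ab}(t)=e^{-\int_0^t\gamma_{ji}^{ab}}.$$
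We omit treatment superscripts when $x$ is fixed. Equation (1) becomes
$$1-\mu_i(t;x,h)=S_i(t)\prod_{j:\,t_j<t}K_{ji}(t-t_j).\tag{3}$$

**Assumption 5 (Protective vaccine).** For all $j\ne i$ and all $a$, we have $\gamma_{ji}^{a1}\le\gamma_{ji}^{a0}$ on $[0,\tau]$, with strict inequality at $0$.

This says that vaccinating a recipient lowers the transmission hazard, by an amount that may vary freely with the age of the source's infection.

For a pair $\{i,j\}$, call the remaining members *bystanders*. Put $B_j=\prod_{l\ne i,j}K_{jl}$ and $B_i=\prod_{l\ne i,j}K_{il}$, and define
$$E_{ji}^x(t)=B_j(t)\Big[S_i(t)K_{ji}(t)+\int_0^tS_i(v)K_{ji}(v)\{\alpha_i(v)+\gamma_{ji}(v)\}B_i(t-v)\,dv\Big].\tag{4}$$
If $j$ is infected at time $0$, all bystanders remain uninfected at $t$ with probability $E_{ji}^x(t)\prod_{l\ne i,j}S_l(t)$. For allocations $x,x'$ that agree on $\{i,j\}$, let
$$\chi^{x,x'}_{ij}(t)=\log\frac{E_{ji}^{x'}(t)}{E_{ji}^{x}(t)}-\log\frac{E_{ij}^{x'}(t)}{E_{ij}^{x}(t)}.$$
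This function is continuously differentiable and vanishes at $0$. Hence $\chi^{x,x'}_{ij}(t)/t$ extends continuously to $[0,\tau]$.

**Assumption 6 (Distinguishable sources).** For every pair $\{i,j\}$ and every $t\in[0,\tau]$, there are allocations $x,x'$ agreeing on $\{i,j\}$ for which $\chi^{x,x'}_{ij}(t)/t\ne0$.

In words, the benefit of vaccinating bystanders depends on which member of the pair is infected first. The allocations may change with $t$. The next result shows that this condition is generic.

**Proposition 1 (Genericity).** Let $n\ge3$, and take any hazards satisfying Assumptions 4 and 5. Add a constant $\epsilon_{jl}^a>0$ to each $\gamma_{jl}^{a0}$. Then Assumption 6 holds for Lebesgue-almost every choice of the constants. Among hazards satisfying Assumptions 4 and 5, those satisfying Assumption 6 form an open dense set in the uniform norm.

### 4.2 Identification of exposure-controlled outcomes

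Let $p_x(A;t)$ be the probability under $P_x$ that the set infected by time $t$ is exactly $A$. With $*$ denoting convolution on $[0,t]$,
$$\frac{p_x(\{j\};t)}{p_x(\emptyset;t)}=\frac{\big(f_j*\prod_{i\ne j}K_{ji}\big)(t)}{S_j(t)}.\tag{5}$$
Both factors in the convolution are unknown. However, when the treatments of two other members vary, the four products form a $2\times2$ matrix of rank one. This is enough to separate the factors.

**Lemma 2 (Deconvolution with two unknown factors).** Let $S,\tilde S$, and $U_a,V_b,\tilde U_a,\tilde V_b$ for $a,b\in\{0,1\}$, be positive $C^2$ functions on $[0,\tau]$ that equal $1$ at $0$. Suppose $f=-S'$ and $\tilde f=-\tilde S'$ are positive. Suppose $U_1/U_0$ and $V_1/V_0$ are nondecreasing, with positive derivatives at $0$. If
$$\frac{f*(U_aV_b)}{S}=\frac{\tilde f*(\tilde U_a\tilde V_b)}{\tilde S}\qquad\text{for all }a,b,$$
then $\tilde S=S$.

**Theorem 2 (Identification from one visit).** Let $m=1$, and consider the class of models satisfying Assumptions 1, 3 and 4.

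(a) Let $n\ge3$. At any model satisfying Assumption 5, every $\alpha_i^a$ and every ratio $K_{ji}^{a1}/K_{ji}^{a0}$ is identified. Hence the controlled susceptibility effect
$$\frac{1-\mu_i(t;(1,x_{(i)}),h)}{1-\mu_i(t;(0,x_{(i)}),h)}$$
is identified for every history $h$ and all treatments $x_{(i)}$ of the other members.

(b) Let $n\ge3$. At any model satisfying Assumptions 5 and 6, all hazards are identified. Hence so is every $\mu_i(t;x,h)$.

(c) Let $n=2$. At any model with all $\gamma_{ji}^{ab}>0$ on $[0,\tau]$, no $\mu_i(t;x,h)$ is identified.

The identification in (a) and (b) is global. A competing model need not be close to the true one, and need not satisfy Assumption 5 or 6. In case (b), one visit also identifies the marginalized effects of Corollary 1 under cross-world independence.

Some condition is needed in (b). Take $n=3$, an inert vaccine and a common external hazard. Use one transmission hazard along the cycle $1\to2\to3\to1$ and a different one in the reverse direction. The law of $\mathbf Y(t)$ is invariant under rotation, which for three binary variables makes it exchangeable. Interchanging the two transmission hazards therefore leaves this law unchanged.

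### 4.3 Identification without variation in treatment

In larger clusters, heterogeneity between members can take the place of a vaccine effect, at the price of stronger smoothness. Fix one allocation $x$, and put $\rho_{ji}=\gamma_{ji}(0)/\alpha_i(0)$.

**Proposition 2 (One visit and one allocation).** Let $n\ge5$. Among real analytic hazards satisfying Assumption 4, the functions $p_x(A;\cdot)$ determine the hazards under $x$ whenever the matrix $\rho$ lies outside a fixed Lebesgue-null set. This null set contains no matrix of the form $\rho_{ji}=\phi_j$ with $\phi_1,\dots,\phi_n$ distinct.

The Cox-type model of CKC has $\rho_{ji}=\phi_j$, where $\phi_j$ is proportional to the infectiousness of $j$. Proposition 2 uses no other allocation, so it also applies under cluster and block randomization.

## 5 Discussion

Exposure-controlled effects are defined through infection times, but they can be identified without observing any. The number of visits required is set by the number of sources that interact. Under pairwise transmission, a cross-sectional survey of households of three generically identifies the same causal quantities as continuous monitoring, while a survey of couples does not.

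These results concern identification only. Recovering hazards involves differentiating observable probabilities, so estimation will require smoothing, and we have not derived rates. We assume accurate tests and visit times that vary between clusters, and we retain the exchangeability assumptions of CKC. Assumption 5 excludes a latent period before infectiousness, although Theorem 1 allows one. We have not shown that Assumption 6 is necessary, or that five is the smallest cluster size for Proposition 2.

## Appendix A: Proofs

Tildes denote a second model. Constants, including those in $O(\cdot)$, are uniform over $t\in[0,\tau]$ and may depend on both models. We use Gronwall's inequality and the following standard fact about Volterra equations.

**(V)** Let $f,q\in C^1[0,\tau]$ with $f(0)>0$ and $q(0)=0$. The equation $f*v=q$ is equivalent to $f(0)v+f'*v=q'$. Its unique continuous solution is
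$$v=\frac{q'+\varrho*q'}{f(0)},\qquad \varrho=\sum_{j\ge1}\big(-f'/f(0)\big)^{*j}.$$
In particular, $v=q'/f(0)+O(\int_0^t|q'|)$. The solution on $[0,t]$ depends only on $f$ and $q$ on $[0,t]$. It is $C^1$ if $q$ is $C^2$, and it varies continuously in the uniform norm as $f$ and $q$ vary in $C^1$.

### Proof of Lemma 1

By independence, the data give the law of $(\mathbf Y(c_1),\dots,\mathbf Y(c_m))$ for almost every schedule under the visit distribution. Such schedules are dense by Assumption 3. The law is continuous in the schedule because the hazards are bounded. ∎

### Proof of Theorem 1

**(a)** Let $s<t$, so that $|A|\le k$. The event defining $\Pi$ involves at most $k+2$ times. By Lemma 1, $\Pi$ is identified for small $\delta$.

Let $\pi(v,s)$ be the density for the members of $A$ to be infected at times $v$ and nobody else by time $s$. It is a product of hazards and an exponential of integrated hazards. It is therefore bounded, and it is positive and continuous away from ties. Two infections occur in $(s,s+\delta]$ with probability $O(\delta^2)$. Hence
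$$\Pi(u,s,0)=\int_{v\le u}\pi(v,s)\,dv,\qquad -\partial_\delta\Pi(u,s,0+)=\int_{v\le u}\lambda_i(s\mid x,v)\,\pi(v,s)\,dv .$$
Taking increments over rectangles that shrink to $(t_j)_{j\in A}$ gives (2).

**(b)** By Lemma 1, $r+1$ visits determine the joint distribution function of any $r+1$ infection times on $[0,\tau]^{r+1}$, and likewise for smaller groups. They therefore determine the joint law of the corresponding paths.

Fix $x$. Let $P$ and $\tilde P$ be two laws of the cluster's path on $[0,\tau]$, both of order at most $r$, that agree on every such group. Define the predictable processes
$$\phi_i(s)=1\{T_i\ge s\}\{\tilde\lambda_i(s)-\lambda_i(s)\}.$$
Under $P$, the processes $M_i(t)=Y_i(t)-\int_0^t1\{T_i\ge s\}\lambda_i\,ds$ are orthogonal martingales. The likelihood ratio of $\tilde P$ to $P$ up to time $t$ is [1, Section II.7]
$$\Lambda_t=\prod_{i:\,T_i\le t}\frac{\tilde\lambda_i(T_i)}{\lambda_i(T_i)}\ \exp\Big\{-\sum_i\int_0^t\phi_i\,ds\Big\}=1+\sum_i\int_0^t\Lambda_{s-}\frac{\phi_i}{\lambda_i}\,dM_i .$$
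It is bounded by Assumption 2. With expectations taken under $P$,
$$v(t):=\mathbb E(\Lambda_t-1)^2=\sum_i\int_0^t\mathbb E\big[\Lambda_{s-}^2\phi_i^2/\lambda_i\big]ds\le C\sum_i\int_0^t\mathbb E\phi_i^2\,ds.\tag{6}$$

By Definition 1, $\int_0^t\phi_i\,dY_i$ is a sum of bounded variables, each depending on the paths of at most $r+1$ members. It therefore has the same expectation under $P$ and $\tilde P$. Compensating under each law gives
$$\int_0^t\mathbb E[\phi_i\lambda_i]\,ds=\int_0^t\mathbb E[\Lambda_s\phi_i\tilde\lambda_i]\,ds .$$
Since $\phi_i^2=\phi_i\tilde\lambda_i-\phi_i\lambda_i$, the Cauchy–Schwarz inequality yields
$$\int_0^t\mathbb E\phi_i^2\,ds=\int_0^t\mathbb E[(1-\Lambda_s)\phi_i\tilde\lambda_i]\,ds\le C\Big(\int_0^tv\Big)^{1/2}\Big(\int_0^t\mathbb E\phi_i^2\,ds\Big)^{1/2}.$$
Thus $\int_0^t\mathbb E\phi_i^2\,ds\le C\int_0^tv$. By (6), $v(t)\le C\int_0^tv$, so $v=0$ and every $\phi_i$ vanishes almost everywhere. Histories have positive density and the hazards are continuous, so $\tilde\lambda_i=\lambda_i$ everywhere.

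**(c)** We perturb a product law in the manner of the Farlie–Gumbel–Morgenstern construction, arranging that the perturbation vanishes whenever two coordinates coincide.

We have $m-1\le k$ and $m\le r\le n-1$. Label the first $m-1$ members infected in $h$ as $1,\dots,m-1$, and put $t_0=0$. Let $j$ have the smallest $t_j$ among the remaining members other than $i$. Set $D=\{1,\dots,m-1,i,j\}$.

Choose disjoint bounded open intervals $J_1,\dots,J_{m-1},J$ in $(0,\infty)$, with $t_q\in J_q$ and $J\subset(t_{m-1},\min\{t_j,t\})$. Choose $\Phi_q\in C_c^\infty(J_q)$ with $\Phi_q'(t_q)=-1$, and a nonzero $\Xi\in C_c^\infty(J)$. Give the infection times in $D$ the joint survival function
$$\bar F_\epsilon(u)=\exp\Big(-\sum_{l\in D}u_l\Big)+\epsilon\,(u_j-u_i)\,\Xi(u_i)\,\Xi(u_j)\prod_{q=1}^{m-1}\Phi_q(u_q).$$
Let all other infection times be independent unit exponentials, and let treatment have no effect.

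The perturbation is smooth, with compact support in the open orthant. For small $\epsilon$, $\bar F_\epsilon$ is therefore a survival function with a positive density. When the infected members of $D$ form the set $A$, the hazard at time $s$ of $l\in D\setminus A$ is $-\partial_l\partial_A\bar F_\epsilon/\partial_A\bar F_\epsilon$. This is evaluated at the infection times for coordinates in $A$ and at $s$ for the others. These hazards satisfy Assumption 2. Each involves at most $m$ other members, so the order is at most $r$.

The perturbation vanishes unless its $m+1$ arguments are positive and distinct. It thus vanishes on $\{0,c_1,\dots,c_m\}^D$ for every schedule, and the law of $(\mathbf Y(c_1),\dots,\mathbf Y(c_m))$ does not depend on $\epsilon$.

In an adaptive design, condition on the treatments and on the investigator's randomization. Each possible sequence of results then fixes a schedule. Its probability is the probability of those results under that fixed schedule, so it too is free of $\epsilon$.

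Along the history $h$, however, direct differentiation gives
$$\lambda_i(s\mid x,h)=1+\epsilon\,\Xi(s)^2\exp(t_1+\dots+t_{m-1}+2s).$$
Since $J\subset(0,t)$, equation (1) shows that $\mu_i(t;x,h)$ is strictly increasing in $\epsilon$. ∎

### Proof of Proposition 1

The added constants preserve Assumptions 4 and 5. Fix a pair $\{i,j\}$ and a bystander $l$. For $a\in\{0,1\}$, let $x$ have $x_j=a$ and all other entries zero, and let $x'$ differ from $x$ by $x'_l=1$. Write $\chi_a=\chi_{ij}^{x,x'}$. Hold all added constants fixed except $\epsilon_a:=\epsilon_{jl}^a$ for $a=0,1$.

Of these two constants, only $\epsilon_a$ enters $\chi_a$. It multiplies $B_j(u)$ by $e^{-\epsilon_au}$ under $x$ and has no effect under $x'$. By (4), for $t>0$,
$$\partial_{\epsilon_a}\log E_{ji}^x(t)=-t,\qquad \partial_{\epsilon_a}\log E_{ij}^x(t)>-t .$$
Hence $\partial_{\epsilon_a}\chi_a(t)>0$. For each $t>0$ there is at most one root $\epsilon_a(t)$ of $\chi_a(t)=0$. By the implicit function theorem, this root is $C^1$ on the relatively open set of times at which it exists.

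The pairs $(\epsilon_0,\epsilon_1)$ for which $\chi_0$ and $\chi_1$ have a common positive zero therefore lie on the $C^1$ curve $t\mapsto(\epsilon_0(t),\epsilon_1(t))$. This curve has planar measure zero.

The derivative of the bracket in (4) is
$$\int_0^tS_i(v)K_{ji}(v)\{\alpha_i(v)+\gamma_{ji}(v)\}B_i'(t-v)\,dv.$$
Thus $(E_{ji}^x)'(0)=B_j'(0)$, and $\chi_a'(0)$ is affine in $\epsilon_a$ with slope one. Failure at $t=0$ also occurs on a null set. Fubini's theorem and a union over pairs prove the first claim, and density follows.

The same derivative formula shows that $\chi'$ depends continuously on the hazards in the uniform norm. So does $\chi(t)/t=\int_0^1\chi'(\theta t)\,d\theta$. By compactness, Assumption 6 is equivalent to
$$\min_{0\le t\le\tau}\ \max_{x,x'}\ \big|\chi_{ij}^{x,x'}(t)/t\big|>0\quad\text{for every pair }\{i,j\}.\tag{7}$$
This is an open condition. ∎

### Proof of Lemma 2

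Put $\mathbf u=(U_0,\,U_1-U_0)^\top$, $\mathbf v=(V_0,\,V_1-V_0)^\top$ and $K=\mathbf u\mathbf v^\top$, with rows and columns indexed by $\{0,1\}$. Define $\tilde K$ in the same way. Both matrices have determinant zero, and $K(0)=\tilde K(0)$.

Let $y=f*K$ and $\zeta=\tilde S/S-1$. By linearity, the hypothesis reads
$$\tilde f*\tilde K=(1+\zeta)y.\tag{8}$$
Differentiating its $(0,0)$ entry at zero gives $\tilde f(0)=f(0)=:f_0$. Hence $\zeta(0)=\zeta'(0)=0$. With $Z(t)=\int_0^t|\zeta''|$, we have $|\zeta'|\le Z$ and $|\zeta|\le tZ$. We will show that $|\zeta''|\le CZ$.

*Step 1: expansion of $\tilde K$.* For the entry $(a,b)$, write $o=a+b$. Each of
$$K_{ab},\quad \tilde K_{ab},\quad tK'_{ab},\quad y_{ab}/t,\quad y'_{ab},\quad ty''_{ab}$$
is $O(t^o)$. For the last two, use $y'=f_0K+f'*K$ and $y''=f_0K'+f'K(0)+f'*K'$.

Let $d$ be the continuous solution of $\tilde f*d=f-\tilde f$. Since $f-\tilde f=(\zeta S)'$, (V) gives
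$$d=\zeta''S/f_0+O(Z),\qquad \int_0^t|d|=O(Z).\tag{9}$$
Set $M=K+d*K$ and $N=\tilde K-M$. Then $\tilde f*M=y$, so (8) gives $\tilde f*N=\zeta y$. As $N$ is $C^1$ and $N(0)=0$, we get $\tilde f*N'=(\zeta y)'$. Also $(\zeta y_{ab})''=\zeta''y_{ab}+O(t^oZ)$. By (V),
$$N'_{ab}=\zeta''y_{ab}/f_0+O(t^oZ),\qquad N_{ab}=O(t^{o+1}Z).\tag{10}$$
Moreover, $M'=K'+d\,K(0)+d*K'$ and $d$ is bounded. With (9) and (10), this gives
$$tM'_{ab}=O(t^o),\qquad \tilde K_{ab}-K_{ab}=O(t^oZ).\tag{11}$$

*Step 2: the determinant.* Define the symmetric bilinear form
$$\langle A,B\rangle=\sum_{a,b}(-1)^{a+b}A_{ab}B_{1-a,1-b},$$
for which $\langle A,A\rangle=2\det A$. It pairs an entry of order $o$ with one of order $2-o$. Differentiating $\det\tilde K=0$ gives
$$0=(\det M)'+\langle N,M'\rangle+\langle\tilde K,N'\rangle.\tag{12}$$
By (10), (11) and the boundedness of $\zeta''$,
$$\langle N,M'\rangle=O(t^2Z),\qquad \langle\tilde K,N'\rangle=\zeta''\langle K,y\rangle/f_0+O(t^2Z).$$

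To treat the first term of (12), put
$$W(s,s')=\langle K(s),K(s')\rangle=\det[\mathbf u(s),\mathbf u(s')]\,\det[\mathbf v(s),\mathbf v(s')].$$
Each determinant is $C^2$ and vanishes on the diagonal. Both it and its derivative along $(1,1)$ are therefore $O(|s-s'|)$. It follows that $W$ and $(\partial_s+\partial_{s'})W$ are $O(|s-s'|^2)$. Now
$$\det M(t)=\int_0^td(s)W(t,t-s)\,ds+\frac12\int_0^t\!\!\int_0^td(s)d(s')W(t-s,t-s')\,ds\,ds'.$$
Differentiating, and using (9) and the boundedness of $d$, gives
$$(\det M)'=d(t)W(t,0)+O(t^2Z).$$
Substituting these estimates and (9) into (12), we obtain
$$\zeta''(t)\Big[S(t)W(t,0)+\int_0^tf(s)W(t,t-s)\,ds\Big]=O\big(t^2Z(t)\big).\tag{13}$$

*Step 3: positivity.* We have
$$\det[\mathbf u(s),\mathbf u(s')]=U_0(s)U_0(s')\Big\{\frac{U_1}{U_0}(s')-\frac{U_1}{U_0}(s)\Big\},$$
and similarly for $\mathbf v$. Both ratios are nondecreasing, so $W\ge0$. Their derivatives at zero are positive, so $W(t,0)\ge ct^2$ on $[0,\tau]$ for some $c>0$. Equation (13) now gives $|\zeta''|\le CZ$ on $(0,\tau]$. By Gronwall's inequality $Z=0$, and hence $\tilde S=S$. ∎

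### Proof of Theorem 2

For (a) and (b), suppose two models give the same data. By Lemma 1 they have the same functions $p_x(A;\cdot)$.

**(a)** Fix $j$ and two other members $i$ and $l$, and fix all treatments except $x_i$ and $x_l$. Apply Lemma 2 to (5), with
$$U_a=K_{ji}^{x_ja},\qquad V_b=K_{jl}^{x_jb}\prod_{q\ne i,j,l}K_{jq}.$$
Assumption 5 supplies the conditions on the two ratios. We conclude that $\tilde S_j^{x_j}=S_j^{x_j}$. Equation (5) and the uniqueness in (V) then give
$$\prod_{i\ne j}\tilde K_{ji}^{x_jx_i}=\prod_{i\ne j}K_{ji}^{x_jx_i}\qquad\text{for all }j\text{ and }x.\tag{14}$$
Changing a single $x_i$ shows that $K_{ji}^{a1}/K_{ji}^{a0}$ is the same in both models. The claim about the susceptibility effect follows from (3).

**(b)** Fix a pair $\{i,j\}$. By (a), the difference $g_{ji}^a=\tilde\gamma_{ji}^{ab}-\gamma_{ji}^{ab}$ does not depend on $b$. Put
$$\bar g=\sum_{a=0}^1\big(|g_{ji}^a|+|g_{ij}^a|\big),\qquad \bar G(t)=\int_0^t\bar g .$$
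We will show that $\bar g\le C\bar G$.

For a given $x$, write $g_j=g_{ji}^{x_j}$ and $g_i=g_{ij}^{x_i}$, and let $G_j,G_i$ be their integrals from $0$. Then $\tilde K_{ji}=K_{ji}e^{-G_j}$, and (14) gives $\tilde B_j=B_je^{G_j}$. The same holds with $i$ and $j$ exchanged.

*Step 1: the probability of two cases.* For a function $F(s,v,z)$, let
$$\mathcal IF(t)=\iint_{s,v\ge0,\ s+v\le t}F(s,v,t-s-v)\,ds\,dv .$$
Suppose $j$ is infected at $s$, $i$ is infected at $s+v$, and the visit occurs at $s+v+z$. Summing over the two possible orders gives
$$p_x(\{i,j\};t)=\{\Psi_{ji}(t)+\Psi_{ij}(t)\}\prod_{l\ne i,j}S_l(t),\qquad \Psi_{ji}=\mathcal I[w\ell],$$
where
$$\ell=\alpha_i(s+v)+\gamma_{ji}(v),\qquad w=w^\circ B_j(v+z)B_i(z),\qquad w^\circ=f_j(s)S_i(s+v)K_{ji}(v).$$
By (a), $\Psi_{ji}+\Psi_{ij}$ is the same in both models. We also have $\tilde\Psi_{ji}-\Psi_{ji}=\mathcal I[w\delta]$, with
$$\delta=\{\ell+g_j(v)\}e^\eta-\ell,\qquad \eta=G_j(v+z)-G_j(v)+G_i(z).$$
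The functions $w^\circ$, $\ell$ and $\delta$ do not depend on the bystanders' treatments.

*Step 2: two derivatives.* Let subscripts $s$ and $z$ denote partial derivatives. Differentiating first through $z$ and then through $s$ gives
$$(\mathcal IF)''=F(0,t,0)+\int_0^tF_s(t-v,v,0)\,dv+\int_0^tF_z(0,v,t-v)\,dv+\mathcal I[F_{zs}].\tag{15}$$
For $F=w\delta$, all these derivatives are continuous. On $s+v+z=t$ we have
$$\delta(s,v,0)=g_j(v),\qquad \delta=g_j(v)+O(\bar G(t)),\qquad \delta_s=\alpha_i'(s+v)(e^\eta-1)=O(\bar G(t)),$$
$$\delta_z=(\ell+\delta)\{g_j(v+z)+g_i(z)\},\qquad \delta_{zs}=\alpha_i'(s+v)e^\eta\{g_j(v+z)+g_i(z)\}.$$
Put $\kappa_x=\sum_{l\ne i,j}\{\gamma_{jl}(0)+\gamma_{il}(0)\}$. Then
$$B_j(v+z)B_i(z)=1+O(t),\qquad w_z=-\kappa_x\alpha_j(0)+O(t).$$
The four terms of (15) are therefore as follows.

- The first is $w(0,t,0)\,g_j(t)$.
- The second is $\int_0^tw_s^\circ(t-v,v)\,g_j(v)\,dv+O(t\bar G)$.
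- The third, with integrands evaluated at $(0,v,t-v)$, is
$$-\kappa_x\alpha_j(0)G_j(t)+g_j(t)\int_0^tw\ell\,dv+\int_0^tw^\circ\{\delta\,g_j(t)+(\ell+\delta)g_i(t-v)\}\,dv+O(t\bar G).$$
- The fourth is $O(t\bar G)$, because $|F_{zs}|\le C\{\bar g(v)+\bar g(v+z)+\bar g(z)+\bar G(t)\}$.

By (4), $w(0,t,0)+\int_0^tw\ell\,dv=\alpha_j(0)E_{ji}^x(t)$. The two integrals involving $w^\circ$ do not depend on the bystanders' treatments. They are $O(\bar G)$, since $g_j$ is bounded and $\int_0^t|\delta|\,dv=O(\bar G)$.

Write $\hat g_j=\alpha_j(0)g_j$ and $\hat G_j=\alpha_j(0)G_j$, and similarly for $i$. Adding the expansion for the opposite order gives
$$E_{ji}^x\hat g_j+E_{ij}^x\hat g_i=\kappa_x(\hat G_j+\hat G_i)+Q+O(t\bar G),\tag{16}$$
where $Q=O(\bar G)$ depends on $x$ only through $(x_i,x_j)$.

*Step 3: separating the two directions.* Equation (16) implies
$$E_{ji}^x\hat g_j+E_{ij}^x\hat g_i=O(\bar G)\qquad\text{for every }x.\tag{17}$$
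Both coefficients are $1+O(t)$, so $\hat g_j+\hat g_i=O(t\bar g+\bar G)$. Integrating gives $\hat G_j+\hat G_i=O(t\bar G)$. The right side of (16) is therefore $Q+O(t\bar G)$.

Take $x$ and $x'$ that agree on $\{i,j\}$. They share $\hat g_j$, $\hat g_i$ and $Q$. Eliminating $\hat g_i$ between their two equations gives
$$\big(E_{ji}^{x'}E_{ij}^x-E_{ji}^xE_{ij}^{x'}\big)\hat g_j=\big(E_{ij}^x-E_{ij}^{x'}\big)Q+O(t\bar G)=O(t\bar G).$$
The functions $E$ are bounded above and bounded away from zero. By (7), for each $t>0$ we can choose $x,x'$ so that the coefficient on the left has absolute value at least $ct$, with $c>0$ independent of $t$.

Hence $|g_{ji}^a(t)|\le C\bar G(t)$ for at least one $a$. Equation (17) with $x_j=a$ transfers this bound to $g_{ij}^0(t)$ and $g_{ij}^1(t)$. A further application transfers it to $g_{ji}^{1-a}(t)$. Thus $\bar g\le C\bar G$, and Gronwall's inequality gives $\bar g=0$. The pair was arbitrary, so all hazards agree.

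**(c)** Take the target to be $\mu_1(t;x,h)$ with $h=(t_2)$. Choose $t'$ with $\max\{t-t_2,0\}<t'<t$. Choose a smooth function $\omega$ that vanishes on $[0,t']$ and has $\omega(t)\ne0$. Put $w_1=e^{\epsilon\omega}$, $w_2=e^{-\epsilon\omega}$ and $\tilde S_j^a=w_jS_j^a$.

For $\{i,j\}=\{1,2\}$ and each allocation, let $R_{ji}=S_j+f_j*K_{ji}$. The law of $\mathbf Y(s)$ is determined by
$$P_x(T_1>s,\,T_2>s)=S_1(s)S_2(s),\qquad P_x(T_i>s)=S_i(s)R_{ji}(s).$$
We have $R_{ji}'=f_j*K_{ji}'$. Hence $R_{ji}''=f_j(0)K_{ji}'+f_j'*K_{ji}'$, which is $C^1$. Define $\tilde K_{ji}$ by
$$\tilde K_{ji}(0)=1,\qquad \tilde f_j*\tilde K_{ji}'=(w_jR_{ji})'.$$
By (V), $\tilde K_{ji}'$ is $C^1$, equals $K_{ji}'$ on $[0,t']$, and tends uniformly to $K_{ji}'$ as $\epsilon\to0$. For small $\epsilon$, the new hazards are therefore positive and satisfy Assumption 4.

By construction, $\tilde R_{ji}=w_jR_{ji}$. Since $w_1w_2=1$, the law of $\mathbf Y(s)$ is unchanged for every $s$ and every allocation. On the other hand, (3) gives
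$$1-\tilde\mu_1(t;x,h)=e^{\epsilon\omega(t)}\{1-\mu_1(t;x,h)\},$$
so the targets differ when $\epsilon\ne0$. ∎

### Proof of Proposition 2

Suppose two analytic models have the same functions $p_x(A;\cdot)$. Let $R$ be the common value of (5). Differentiating gives
$$R'=\alpha_j(1+R)+\frac{f_j*\big(\prod_{i\ne j}K_{ji}\big)'}{S_j}.$$
Subtracting the two versions of this identity and applying Gronwall's inequality yields
$$|\tilde\alpha_j(t)-\alpha_j(t)|\le C\sum_{i\ne j}\int_0^t|\tilde\gamma_{ji}-\gamma_{ji}|.$$
If the models differ, analyticity therefore gives an integer $\nu\ge0$ and a nonzero array $(z_{ji})$ such that
$$\tilde\gamma_{ji}(u)-\gamma_{ji}(u)=\alpha_i(0)z_{ji}u^\nu/\nu!+O(u^{\nu+1}),\qquad \tilde\alpha_j(t)-\alpha_j(t)=O(t^{\nu+1}).$$

Write $p_x(A;t)$ as a sum, over orderings of $A$, of integrals over the ordered infection times. Each integrand is a product of $|A|$ hazards and an exponential factor. That factor is $1+O(t)$, and it differs between the models by $O(t^{\nu+1})$. The coefficient of $t^{|A|+\nu}$ in $\tilde p_x-p_x$ thus comes from the hazards alone, and it must vanish.

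For $A=\{i,j\}$, this gives $z_{ij}+z_{ji}=0$.

For $|A|=3$, integrate over $0<s_1<s_2<s_3<t$. Each of $(s_2-s_1)^\nu/\nu!$ and $(s_3-s_2)^\nu/\nu!$ has integral $t^{\nu+3}/(\nu+3)!$, and $(s_3-s_1)^\nu/\nu!$ has $\nu+1$ times this integral. Summing over the six orderings $(i,j,l)$ of $A$ gives
$$\sum_{(i,j,l)}\Big[z_{ij}(1+\tilde\rho_{il}+\tilde\rho_{jl})+(1+\rho_{ij})\{(\nu+1)z_{il}+z_{jl}\}\Big]=0 .$$
By the antisymmetry of $z$, this reduces to
$$\sum_{(i,j,l)}\rho_{ij}\{(\nu+1)z_{il}+z_{jl}\}=0\qquad\text{for every triple }A.\tag{18}$$

Suppose first that $\rho_{ij}=\phi_i$ with the $\phi_i$ distinct. Then (18) says that the symmetric edge weights $y_{il}=(\phi_i-\phi_l)z_{il}$ sum to zero on every triangle. For $n\ge5$ this forces $y=0$, a case of the rank theorem in [7].

To see this directly, take five vertices and let $\Sigma$ be the total weight between $\{1,2\}$ and $\{3,4,5\}$. The six triangles with exactly one vertex in $\{1,2\}$ have total weight $2\Sigma+2(y_{34}+y_{35}+y_{45})=2\Sigma$, so $\Sigma=0$. The three triangles containing $\{1,2\}$ have total weight $3y_{12}+\Sigma$, so $y_{12}=0$. Thus $z=0$, a contradiction.

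For each $\nu$, the linear system (18) in the antisymmetric array $z$ therefore has a maximal minor that is a nonzero polynomial in $\rho$. The matrices $\rho$ at which the system has a nonzero solution form a null set. The union of these sets over $\nu$ is the required null set. ∎
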